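# From Finite-Differences values to near-optimal feedback: greedy control can fail, and on-policy ε-greedy control succeeds for Lipschitz tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-Differences methods for continuous Reinforcement Learning compute a table that converges to the value function. This paper studies the reinforcement collected when the table controls the real system, for deterministic problems with bounded Lipschitz data and finitely many controls. We first show that the greedy feedback of the upwind scheme can lose a fixed amount on an open set of initial states, however fine the grid. We then prove that a small amount of exploration removes this failure, if it is both included in the Bellman equation and kept during execution. With a decision period proportional to the cell size, the limiting loss of this ε-greedy feedback is $O(\varepsilon)$, uniformly in the initial state. The result holds for monotone schemes with a fixed stencil, in $\mathbb R^n$ or in a smooth bounded domain that can be left from every boundary point. It assumes that the tables are uniformly Lipschitz, which we verify for the upwind scheme under standard conditions. The value function need not be differentiable, and optimal controls need not be unique. No rate in the cell size is obtained.

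## 1 INTRODUCTION

The Finite-Differences Reinforcement Learning (FDRL) of Munos [12] replaces the Hamilton-Jacobi-Bellman equation by the Dynamic Programming equation of a Markov chain on a grid of step $\delta$ [11]. It learns the solution from trajectories and uses, in each cell, the control with the largest learned value. The purpose of the method is to obtain an optimal feedback. The convergence theorems of [2, 12, 13], however, are about values. They do not say what the real system earns under the resulting feedback.

The usual passage from values to policies [15] divides the error on the values by the decision period $h$. It gives nothing when $h$ is of order $\delta$, the time needed to cross a cell. Guarantees of this type therefore refine the grid faster than the time step (see [3] for diffusions). Near-optimal strategies can also be obtained by extremal shift towards a simulated guide [10, 1], or from specially constructed patches [4], but these do not read the control in the current cell.

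For the feedback of the scheme itself, Dupuis and Szpiro [6] prove convergence in regions where the optimal feedback is smooth. Inoue et al. [8] prove almost everywhere convergence along a subsequence, in dimension one, when the optimizing control is unique. Both results concern the feedback as a function of the state. For discrete-time systems, Romero et al. [14] measure the problem in cell units and show that a grid policy can leave an equilibrium unstable on all fine grids. We know of no earlier guarantee for the closed loop of the upwind scheme with a nonsmooth value function and $h$ of order $\delta$.

We obtain two results.

- **The greedy feedback can fail.** The chain diffuses and the system does not. The table may pay for this artificial diffusion, and the system then pays without receiving anything.
- **The on-policy ε-greedy feedback succeeds whenever the tables are uniformly Lipschitz.** For every fixed $\varepsilon>0$, the difference between its real performance and its table tends to zero uniformly. Here *on-policy* means that the Bellman equation accounts for the random actions, as in John [9]. The statement becomes false if the exploration is removed from either the equation or the execution.

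A different benefit of on-policy computation, for state aggregation in discrete time, was found by Van Roy [16].

Our proof magnifies the table to the scale of a cell. The limits turn out to be convex in the directions in which the chain can move. An induction on the dimension of their set of slopes then shows that the system escapes from their kinks. The first step adapts the martingale proof of the Choquet-Deny theorem [5]. The second follows the pattern of Federer's dimension reduction [7].

*Section 2* gives the control problem. *Section 3* defines the tables and states the main theorem. *Section 4* gives the counterexamples. *Sections 5 and 6* prove the main theorem. *Section 7* verifies its Lipschitz hypothesis. *Section 8* treats unknown dynamics.

## 2 THE CONTROL PROBLEM

The state follows $\dot x(t)=f(x(t),u(t))$, where $u(\cdot)$ is measurable with values in a finite set $U$. Let $\tau$ be the first time at which $x(t)$ is outside the open set $O\subset\mathbb R^n$. For a discount factor $\gamma=e^{-\lambda}\in(0,1)$, the reinforcement functional and the value function are

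$$J(x;u(\cdot))=\int_0^\tau e^{-\lambda t}r(x(t),u(t))\,dt+e^{-\lambda\tau}R(x(\tau)),\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$

We write $|\cdot|$ for the $\ell^1$ norm, and Lipschitz constants refer to this norm. Throughout the paper we assume the following.

- The functions $f$, $r$, $R$ are defined for all $x\in\mathbb R^n$, bounded, and Lipschitz in $x$. The Lipschitz constants of $f$ and $r$ are $L$ and $L_r$.
- Either $O=\mathbb R^n$, or $O$ is bounded with a $C^2$ boundary at each point of which some vector $f(x,w)$ points strictly outward.

## 3 TABLES AND CELL FEEDBACKS

The *nodes* are the points of $\delta\mathbb Z^n$. Let $[x]$ be the node obtained by rounding each coordinate of $x$ to the nearest multiple of $\delta$, upwards in case of a tie. The *cell* of $\xi$ is $\{x:[x]=\xi\}$.

A *scheme* consists of a finite set $Z\subset\mathbb Z^n\setminus\{0\}$ and bounded Lipschitz rates $a_z(x,w)\ge0$ with $\sum_{z\in Z}a_z(x,w)z=f(x,w)$. The *upwind scheme* of [12] is $a_{\pm e_i}=f_i^\pm$. The Lax-Friedrichs scheme is another example. Let $M$ bound both $|r|$ and $\sum_z a_z|z|$. For a function $W$ on the nodes, put

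$$A_wW(\xi)=\frac1\delta\sum_{z}a_z(\xi,w)\,[W(\xi+\delta z)-W(\xi)]+r(\xi,w)-\lambda W(\xi).$$

Quantities indexed by $w\in U$ are extended to probability laws $\mu$ on $U$ by averaging. This defines $A_\mu$, $a_z(\xi,\mu)$, and so on.

For $\varepsilon\in[0,1)$, let $\mu_v(w)=(1-\varepsilon)1_{w=v}+\varepsilon/|U|$ and $\mathcal M_\varepsilon=\{\mu_v:v\in U\}$. The *table* $V^\delta_\varepsilon$ is the bounded solution $W$ of

$$\max_{\mu\in\mathcal M_\varepsilon}A_\mu W(\xi)=0\quad(\xi\in O),\qquad W(\xi)=R(\xi)\quad(\xi\notin O).\tag{1}$$

For $\varepsilon=0$ and the upwind scheme, this is the Finite-Differences equation of [12, Section 4], up to the convention at the boundary. The equation in $O$ can be rewritten as

$$(M+\lambda\delta)W(\xi)=\max_{\mu\in\mathcal M_\varepsilon}\Big\{\delta r(\xi,\mu)+\sum_za_z(\xi,\mu)W(\xi+\delta z)+\Big(M-\sum_za_z(\xi,\mu)\Big)W(\xi)\Big\}.\tag{2}$$

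This is the fixed-point equation of a monotone contraction. Hence the table exists, is unique, is bounded by $\max(M/\lambda,\sup|R|)$, and lies between any bounded subsolution and any bounded supersolution. A control $v$ is *greedy* at $\xi$ if it maximizes $A_vV^\delta_\varepsilon(\xi)$. In that case $\mu_v$ attains the maximum in (1).

Fix $\kappa>0$ and let $h=\kappa\delta$. A *cell feedback* $\pi$ assigns a law on $U$ to each node. At each time $kh$, a control is drawn from $\pi([x(kh)])$ and applied to the real system until time $(k+1)h$. We write $J^\pi(x)$ for the expected reinforcement. Clearly $J^\pi\le V$.

**Theorem 1 (Convergence of the closed loop)** *Fix a scheme, $\varepsilon\in(0,1)$ and $\kappa>0$. Assume that $V^\delta_\varepsilon$ is $K$-Lipschitz on the nodes for all small $\delta$. Let $\pi^\delta(\xi)=\mu_{v(\xi)}$, where $v(\xi)$ is any greedy control of $V^\delta_\varepsilon$ at $\xi$. Then*

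$$\lim_{\delta\to0}\ \sup_{x\in O}\big|J^{\pi^\delta}(x)-V^\delta_\varepsilon([x])\big|=0,$$

$$\limsup_{\delta\to0}\ \sup_{x\in O}\big(V(x)-J^{\pi^\delta}(x)\big)\le\frac{2M(K+1)}{\lambda}\,\varepsilon.\tag{3}$$

Theorem 4 gives conditions under which $K$ exists and does not depend on $\varepsilon$. Under those conditions, a diagonal choice of $\varepsilon=\varepsilon(\delta)\to0$ gives $J^{\pi^\delta}\to V$ uniformly.

## 4 FAILURE OF THE GREEDY FEEDBACK

In this section the scheme is upwind, $O=\mathbb R^n$ and $\lambda=1$.

**Theorem 2 (Exploration is needed in the equation and in the execution)**

*(a) There is a problem in $\mathbb R^2$ with constant dynamics and analytic reinforcement such that, for all $\delta>0$ and $\varepsilon\in[0,1)$, applying the greedy control of $V^\delta_\varepsilon$ without randomization loses at least $1/5$ from every point of a line.*

*(b) There are a problem in $\mathbb R^3$, a nonempty open set $D$ and a constant $c_0>0$ such that, for all small $\delta$, each of the following loses at least $c_0$ from every point of $D$:*

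- *every control such that $u(t)$ is greedy for $V^\delta_0$ at some node within sup-distance $\delta$ of $x(t)$;*
- *the cell feedback $\pi(\xi)=\mu_{v(\xi)}$ with $v(\xi)$ greedy for $V^\delta_0$, for any fixed $\varepsilon\in[0,1/2]$ and $\kappa\in(0,1]$.*

The first case of (b) includes the rule of [12], which keeps the control until the trajectory leaves the cell. Both problems satisfy the hypothesis of Theorem 1, by Theorem 4.

*Proof of (a).* Take three controls with velocities $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$, and let $r(x,w)=\sin^2(x_1-x_2)-\frac15 1_{w\ne3}$. By uniqueness, the table is symmetric in the two coordinates. At a diagonal node, $A_1V^\delta_\varepsilon=A_2V^\delta_\varepsilon=A_3V^\delta_\varepsilon-\frac15$. A trajectory starting on the diagonal therefore uses control 3 forever and earns $0$. Control 1 earns $\int_0^\infty e^{-t}\sin^2t\,dt-\frac15=\frac15$.

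*Proof of (b).* The coordinate $x_1$ is a clock. Put $s=x_2-x_3$, $\varphi(s)=\min(|s|,1)$, $c=1/32$, and

$$\chi(t)=\min(1,(1-t)^+),\qquad \zeta(t)=(1-|t-2|)^+,\qquad\psi(t)=\min(1,(t-3)^+).$$

Let $U=\{-1,0,1,*\}$ and

$$f(x,w)=(1,w\chi(x_1),0)\ \ (w\ne*),\qquad f(x,*)=(1,\psi(x_1),\psi(x_1)),$$

$$r(x,w)=(\psi(x_1)-10\zeta(x_1))\,\varphi(s)-c\,1_{w=*}.$$

In the real system, replacing $*$ by $0$ changes neither $x_1$ nor $s$, and saves the cost $c$. Hence

$$V(x)-J(x;u(\cdot))\ge c\int_0^\infty e^{-t}1_{u(t)=*}\,dt.\tag{4}$$

By uniqueness, $V_0^\delta(\xi)=W(t,j)$, where $t=\xi_1$ and $j=(\xi_2-\xi_3)/\delta$, and $W$ is even in $j$. The clock of the chain never decreases, so the equation can be solved on each half-space $\{t\ge t_0\}$ separately.

*Step 1: for $t\ge4$ and $|j|\le8$, the only greedy control is $*$.* For $t\ge4$ we can write $W(t,j)=\varphi(j\delta)+\delta q(j)$. If $\Delta$ denotes the second difference in $j$, then

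$$\delta q(j)=\max\{0,\ \Delta q(j)+d_j-c\},\qquad d_j=\delta^{-1}\Delta[\varphi(j\delta)].$$

The second entry of the maximum corresponds to $*$. For small $\delta$ we have $d_0=2$, $d_j=0$ for $1\le|j|\le8$, and $d_j\le0$ for all $j\neq0$.

The function $\frac c2((33-|j|)^+)^2$ has second difference at most $-2$ at $0$ and at most $c$ elsewhere, so it is a supersolution. Thus $0\le\delta q\le c$ for small $\delta$, and $\Delta q(j)\le2c-d_j$. Since $q$ is even,

$$q(j+1)-q(j)\le-1+(2j+1)c<0\qquad(0\le j\le8).$$

Hence $q(j)>0$ for these $j$, which proves the claim.

*Step 2: for $t<1$ and $0<|j|\delta\le\frac12$, the only greedy control is $-\operatorname{sign}j$.* For $t\ge3$, comparison gives $0\le W\le1$ and $|W(t,j+1)-W(t,j)|\le\delta$. For $1\le t<3$ the equation is

$$(1+\delta)W(t,j)=W(t+\delta,j)-10\delta\zeta(t)\varphi(j\delta).$$

Let $t_1,t_3$ be the first multiples of $\delta$ that are at least $1$ and $3$. Then

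$$W(t_1,j)=\alpha_\delta W(t_3,j)-N_\delta\,\varphi(j\delta),\qquad 0<\alpha_\delta<1,\qquad N_\delta\to10(1-e^{-1})^2>2.$$

If $0\le j\delta\le\frac12$ and $j'>j$, then $\varphi(j'\delta)-\varphi(j\delta)\ge\frac12\min((j'-j)\delta,1)$. So, for $t=t_1$ and small $\delta$,

$$W(t,j)>W(t,j')\quad\text{whenever }0\le j\delta\le\tfrac12\text{ and }j'>j.\tag{5}$$

For $t<1$ the equation is

$$(1+\delta+\chi(t))W(t,j)=W(t+\delta,j)+\chi(t)\max_{|i-j|\le1}W(t,i).$$

Given $W(t+\delta,\cdot)$, this defines $W(t,\cdot)$ as the fixed point of a contraction. Taking the maximum over neighbours preserves evenness and the non-strict form of (5). So if (5) holds at $t+\delta$, its non-strict form holds at $t$, and the equation then gives the strict form. Thus (5) holds for all $t<1$, and the claim follows since $\chi(t)>0$.

*Step 3: the real trajectories.* Let $D=\{-3<x_1<-2,\ |s|<\frac14\}$ and $S=s/\delta$.

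In the first case of (b), Step 2 shows that $|s|$ decreases at speed $\chi(x_1)$ while $|S|>2$ and $x_1<1-\delta$. So $|S|\le2$ when $x_1=1-\delta$. Afterwards $s$ moves by at most $\delta^2/2$, and all nodes that are read have $|j|\le5$. By Step 1, $u(t)=*$ for $t\ge8$.

In the second case, let $k_*$ be the first decision at which the node read has clock at least $1$. At decision $k$, a control $w\ne*$ changes $S$ by $w\sigma_k$, where $\sigma_k\in[0,1]$ is deterministic and $\sum_{k<k_*}\sigma_k\ge2/\delta$.

Suppose first that $v=-\operatorname{sign}j$ were used for all $j\ne0$ before $k_*$. If $|S_k|\ge2$, the conditional mean of $e^{|S_{k+1}|-|S_k|}$ is at most

$$1+\tfrac58(e^{-\sigma_k}-1)+\tfrac18(e^{\sigma_k}-1)\le1-\sigma_k/6.$$

If $|S_k|<2$, it is at most $1+2\sigma_k$. Hence $\mathbb Ee^{|S_{k+1}|}\le(1-\sigma_k/6)\mathbb Ee^{|S_k|}+17\sigma_k$, and

$$\mathbb Ee^{|S_k|}\le102+\exp\Big(\frac1{4\delta}-\frac16\sum_{i<k}\sigma_i\Big).$$

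Since $k_*=O(1/\delta)$, the probability that some $|S_k|$ with $k\le k_*$ exceeds $\frac1{2\delta}-1$ tends to $0$. Outside this event the modified feedback agrees with the true one, by Step 2. Moreover $\mathbb P(|S_{k_*}|\ge6)\le103e^{-6}<0.26$.

So, with probability at least $\frac12$, the true trajectory has $|S|\le7$ from $k_*$ on. On this event, by Step 1, the control $*$ is in use with probability at least $\frac12$ at each time $t\ge8$. In both cases (4) gives the result with $c_0=ce^{-8}/4$. ∎

## 5 THE PROBLEM AT THE SCALE OF A CELL

We work with a slightly more general exploration rule. Let $\mathcal M$ be a compact set of laws on $U$, all with strictly positive entries, and let $\beta$ be a continuous function on $\mathcal M$. For Theorem 1, $\mathcal M=\mathcal M_\varepsilon$ and $\beta=0$. Fix constants $K$ and $C_0$.

A *configuration* $\omega$ consists of numbers $a_z(w)\in[0,M]$ and $c_w\in[-C_0,C_0]$, a translate $\Lambda$ of $\mathbb Z^n$, and a $K$-Lipschitz function $W$ on $\mathbb R^n$ with $W(0)=0$, such that

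$$\max_{\mu\in\mathcal M}\Big\{\sum_za_z(\mu)\,g_z(\xi)+c(\mu)\Big\}=0\qquad\text{for all }\xi\in\Lambda.\tag{6}$$

Here $g_y(\xi)=W(\xi+y)-W(\xi)$ and $c(\mu)=\sum_w\mu(w)c_w+\beta(\mu)$. With locally uniform convergence for $W$, the configurations form a compact metric space $\Omega$. The shift $S_y\omega$ replaces $\Lambda$ by $\Lambda-y$ and $W$ by $W(y+\cdot)-W(y)$.

Put $b_w=\sum_za_z(w)z$. A *run* of $\omega$ is a process

$$Y_0=0,\qquad Y_{k+1}=Y_k+\kappa b_{w_k},$$

in which $w_k$ has conditional law $\mu_k$ given the past. We require $\mu_k$ to be a function of $w_0,\dots,w_{k-1}$ that attains the maximum in (6) at some point of $\Lambda$ within sup-distance $\frac12$ of $Y_k$. The *loss* of the run after $T$ steps is

$$D_T=-W(Y_T)-\kappa\sum_{k<T}c(\mu_k).$$

**Proposition 1 (Sublinear loss)** *For every $\theta>0$ and all large $T$, we have $|\mathbb ED_T|<\theta T$ for every run of every configuration.*

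### 5.1 Convexity

Fix a configuration. Let $Z_0$ be the set of $z$ such that $a_z(w)>0$ for some $w$. Let $\Gamma$ be the group and $E$ the vector space generated by $Z_0$. Then $\Gamma$ is a lattice in $E$, and every run stays in $E$. Because the equation includes the exploration,

$$\min_{\mu\in\mathcal M}a_z(\mu)>0\qquad\text{for all }z\in Z_0.\tag{7}$$

For $p\in E$, put

$$\ell_\mu(p)=-c(\mu)-b_\mu\cdot p,\qquad m(p)=\min_{\mu\in\mathcal M}\ell_\mu(p).$$

The function $m$ is concave and continuous.

**Lemma 1 (Solutions are convex)** *For $y\in E$, the limit $\sigma(y)=\lim_{t\to\infty}W(ty)/t$ exists, and $\sigma$ is the support function of a compact convex set $P\subset E$. Moreover:*

1. *For each $\xi\in\Lambda$ there is $p(\xi)\in P$ with $g_y(\xi)\ge p(\xi)\cdot y$ for all $y\in\Gamma$.*
2. *There is a function $\Phi$ on $E$, a supremum of affine functions with slopes in $P$, such that $|\Phi-W|\le B$ on $E$. The constant $B$ does not depend on the configuration.*
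3. *$\min_Pm=0$.*
4. *If $\dim P\ge1$, then $m>0$ on the relative interior of $P$.*

*Proof.* Everything is immediate if $Z_0$ is empty. Otherwise choose a maximizer $\mu(\xi)$ in (6) at each $\xi$. Using the same law at $\xi+y$ and subtracting gives

$$\sum_za_z(\mu(\xi))\,[g_y(\xi+z)-g_y(\xi)]\le0\qquad(y\in\mathbb Z^n).\tag{8}$$

Let $X_k$ be the chain, started at $\xi$, that jumps from $\xi'$ to $\xi'+z$ with probability proportional to $a_z(\mu(\xi'))$. By (8), $g_y(X_k)$ is a bounded supermartingale. It converges almost surely and in $L^1$ to a limit $G(y)$.

By (7), each jump $z\in Z_0$ has probability at least some $q>0$. Therefore

$$q\,\mathbb E|g_y(X_k+z)-g_y(X_k)|\le\mathbb E|g_y(X_{k+1})-g_y(X_k)|\longrightarrow0.$$

Since $g_y(X_k+z)=g_{y+z}(X_k)-g_z(X_k)$, we get $G(y+z)=G(y)+G(z)$ almost surely. So $G$ is additive on $\Gamma$, and there $G(y)=G\cdot y$ for a random vector $G\in E$. It satisfies $|G\cdot y|\le K|y|$ on $E$. Passing to the limit in (6) at $X_k$ gives $m(G)=0$.

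Put $p(\xi)=\mathbb EG$. The supermartingale property gives the inequality in (1). For $y\in E$, define

$$\Phi_\xi(y)=\sup_{y'\in\Gamma}\{W(\xi+y')+p(\xi+y')\cdot(y-y')\}.$$

This function is convex and $K$-Lipschitz, and it equals $W(\xi+y)$ for $y\in\Gamma$. So $\Phi_\xi-W$ is bounded on $E$, and

$$\sigma(y)=\lim_{t\to\infty}\Phi_\xi(ty)/t=\sup_{y'\in\Gamma}p(\xi+y')\cdot y.$$

Thus, for every $\xi$, the set $P$ is the closed convex hull of $\{p(\xi+y'):y'\in\Gamma\}$. This completes (1). For (2), take $\Phi=\Phi_\xi$ with $\xi$ nearest to $0$. The bound is uniform because there are finitely many possible groups $\Gamma$.

By (6), for every $\mu\in\mathcal M$,

$$\ell_\mu(p(\xi))\ge\sum_za_z(\mu)\,[g_z(\xi)-p(\xi)\cdot z]\ge0.\tag{9}$$

Hence $m\ge0$ on $P$. Convexity of $\Phi_\xi$ gives $g_y(X_k)\le\sigma(y)$ for $y\in\Gamma$. So $G\cdot y\le\sigma(y)$ on $\Gamma$, and on $E$ by homogeneity and continuity. Thus $G\in P$, and (3) follows from $m(G)=0$.

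For (4), suppose that $m$ vanishes at a relative interior point of $P$. Being concave and nonnegative, it vanishes on $P$. Then (7) and (9) give $g_z(\xi)=p(\xi)\cdot z$ for all $\xi\in\Lambda$ and $z\in Z_0$. For $y,z\in Z_0$ it follows that

$$g_y(\xi+z)-g_y(\xi)=g_{y+z}(\xi)-p(\xi)\cdot(y+z)\ge0.$$

By (7) and (8), these differences are all zero. So $p(\xi+z)=p(\xi)$ for $z\in Z_0$. Then $p$ is constant on $\xi+\Gamma$, and $P$ is a point. ∎

Let $\Pi$ be the orthogonal projection onto the span of $P-P$. Fix $p_0$ in the relative interior of $P$, and put $\Psi(y)=\Phi(y)-p_0\cdot y$. This convex Lipschitz function depends only on $\Pi y$. Its growth rate in a direction $y$ is $\sigma(y)-p_0\cdot y$, which is positive when $\Pi y\ne0$. Consequently

$$\Psi(y)\to\infty\quad\text{if and only if}\quad|\Pi y|\to\infty.\tag{10}$$

**Lemma 2 (The dimension drops at infinity)** *Suppose that $y_j\in E$, $|\Pi y_j|\to\infty$ and $S_{y_j}\omega\to\omega'$. Then the set $P'$ of $\omega'$ satisfies $\dim P'<\dim P$.*

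*Proof.* For $y\in E$ we have $W(y_j+y)-W(y_j)\le\sigma(y)+2B$. So $\sigma'\le\sigma$ and $P'\subset P$.

Write $\Pi y_j=t_j\nu_j$ with $|\nu_j|=1$, and pass to a subsequence along which $\nu_j\to\nu$. For fixed $s>0$ and large $j$, convexity gives

$$\Psi(t_j\nu_j)-\Psi((t_j-s)\nu_j)\ \ge\ s\,\frac{\Psi(t_j\nu_j)-\Psi(0)}{t_j}\ \longrightarrow\ s(\sigma(\nu)-p_0\cdot\nu).$$

Thus $\Phi(y_j-s\nu_j)-\Phi(y_j)\le-s\sigma(\nu)+o(1)$, and so $W'(-s\nu)\le-s\sigma(\nu)+2B$. Letting $s\to\infty$ gives $\sigma'(-\nu)\le-\sigma(\nu)$.

Hence $P'$ lies in the face of $P$ on which $p\cdot\nu$ is maximal. Since $\nu$ is nonzero and parallel to $P$, this face has smaller dimension. ∎

### 5.2 Proof of Proposition 1

Let $F_T(\omega)$ be the supremum of $\mathbb ED_T$ over the runs of $\omega$. A run of length $T$ is specified by one element of $\mathcal M$ for each word in $U$ of length less than $T$. The admissible pairs of a configuration and such a specification form a compact set, on which $\mathbb ED_T$ is continuous. So $F_T$ is upper semicontinuous.

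Given its first $k$ steps, the rest of a run is a run of $S_{Y_k}\omega$, and the two losses add. The loss of one step is bounded by a constant.

**Lemma 3 (From pointwise to uniform bounds)** *Let $\Omega'\subset\Omega$ be compact, with $S_{\kappa b_w}\omega\in\Omega'$ for all $\omega\in\Omega'$ and $w\in U$. Suppose that $\inf_TF_T(\omega)/T\le0$ for every $\omega\in\Omega'$. Then, for every $\theta>0$ and all large $T$, $F_T<\theta T$ on $\Omega'$.*

*Proof.* The open sets $\{F_k<\theta k/2\}$ cover $\Omega'$, so those with $k\le k_0$ cover it for some $k_0$. Cut a run into successive blocks. Give each block a length $k\le k_0$ such that its initial configuration lies in $\{F_k<\theta k/2\}$, and stop when fewer than $k_0$ steps remain. Summing the conditional expectations gives $F_T\le\theta T/2+Ck_0$. ∎

We now prove by induction on $\dim P$ that

$$\inf_TF_T(\omega)/T\le0\qquad\text{for every }\omega\in\Omega.\tag{11}$$

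We use the following identity, valid for every run and every $p\in E$:

$$\mathbb E[W(Y_T)-p\cdot Y_T]=-\mathbb ED_T+\kappa\,\mathbb E\sum_{k<T}\ell_{\mu_k}(p).\tag{12}$$

*Dimension zero.* Let $P=\{p\}$. Lemma 1(1), applied at $\xi$ and at $\xi+y$, gives $g_y(\xi)=p\cdot y$ for $y\in\Gamma$. So every maximizer in (6) has $\ell_\mu(p)=0$. By Lemma 1(2), $W(y)-p\cdot y$ is bounded on $E$. By (12), $F_T(\omega)$ is bounded.

*Positive dimension: growth of $\Psi$ at high levels.* By Lemma 1(4), $m(p_0)>0$. Let $0<\theta<\kappa m(p_0)/2$.

Let $\Omega'$ be the set of all limits of $S_{y_j}\omega$ with $y_j\in E$ and $|\Pi y_j|\to\infty$. It is compact and invariant under shifts in $E$. By Lemma 2, the induction hypothesis and Lemma 3, we can fix $T>2B/\theta$ such that $F_T<\theta T$ on $\Omega'$. Upper semicontinuity, compactness and (10) then give a level $H$ such that

$$F_T(S_y\omega)<\theta T\qquad\text{whenever }y\in E\text{ and }\Psi(y)\ge H.\tag{13}$$

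Consider any run, and put $\Psi_j=\Psi(Y_{jT})$. Apply (12) with $p=p_0$ to the block of $T$ steps starting at $jT$. On the event $\{\Psi_j\ge H\}$,

$$\mathbb E[\Psi_{j+1}-\Psi_j\mid\text{past}]\ge(\kappa m(p_0)-\theta)T-2B>0.$$

The increments of $\Psi_j$ are bounded. So there is $\alpha>0$, independent of the run, such that $e^{-\alpha\Psi_j}$ is a supermartingale as long as $\Psi_j\ge H$. From a level above $H+1/\alpha$, the probability of ever falling below $H$ is therefore at most $e^{-1}$.

*Positive dimension: escape from low levels.* Some control $w$ has $\Pi b_w\ne0$. Otherwise every $\ell_\mu$, and hence $m$, would be constant on $P$, contradicting $\min_Pm=0<m(p_0)$.

By (10), there is $N$ such that using this control for $NT$ steps leads from any point of $\{\Psi<H\}$ to $\{\Psi>H+1/\alpha\}$. Because the exploration is kept during execution, this sequence of controls has conditional probability at least $(\min_{\mu\in\mathcal M}\mu(w))^{NT}>0$.

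So there is $q'>0$ with the following property: whenever $\Psi_j<H$, with conditional probability at least $q'$ we have $\Psi_i\ge H$ for all $i\ge j+N$. The expected number of indices $j$ with $\Psi_j<H$ is thus at most $N/q'$, for every run. Together with (13), this gives

$$F_{jT}(\omega)\le\theta jT+CTN/q'\qquad\text{for all }j.$$

Since $\theta$ can be taken arbitrarily small, (11) follows.

Lemma 3 with $\Omega'=\Omega$ now gives the upper bound of Proposition 1.

For the lower bound, Lemma 1 gives $W\le\sigma+2B$ on $E$, and $\sigma(b_\mu)\le-c(\mu)$ for all $\mu\in\mathcal M$. The function $\sigma$ is sublinear and $K$-Lipschitz. Hence

$$D_T\ge-2B-K\kappa\Big|\sum_{k<T}(b_{w_k}-b_{\mu_k})\Big|.$$

The sum is a martingale with bounded increments, so $\mathbb ED_T\ge-2B-C\sqrt T$ uniformly over configurations and runs. ∎

## 6 CONVERGENCE OF THE CLOSED LOOP

The next theorem allows errors in the Bellman equation, as is needed for learning. Let $J^\pi_\beta$ be defined like $J^\pi$, with $\beta(\mu)$ added to the running reinforcement during each period whose control was drawn from $\mu$.

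**Theorem 3 (The table predicts the real reinforcement)** *Fix a scheme, $\kappa>0$, and $\mathcal M,\beta$ as in Section 5. Let $W^\delta$ be uniformly bounded and uniformly Lipschitz functions on the nodes, and let $\pi^\delta$ be cell feedbacks with values in $\mathcal M$. Assume that, for some $\eta_\delta\to0$, we have $|W^\delta-R|\le\eta_\delta$ at the nodes outside $O$, and that at the nodes in $O$*

$$\max_{\mu\in\mathcal M}\{A_\mu W^\delta(\xi)+\beta(\mu)\}\le\eta_\delta,\qquad A_{\pi^\delta(\xi)}W^\delta(\xi)+\beta(\pi^\delta(\xi))\ge-\eta_\delta.$$

*Then $\sup_{x\in O}|J^{\pi^\delta}_\beta(x)-W^\delta([x])|\to0$.*

*Proof.* Extend $W^\delta$ to $\mathbb R^n$ with the same bound and Lipschitz constant $K$. In Section 5, take $C_0=M+\lambda\sup_\delta\|W^\delta\|_\infty$. Fix $\theta>0$ and take $T$ from Proposition 1. With $t_*=\min(Th,\tau)$, put

$$\Delta^\delta(x)=W^\delta(x)-\mathbb E_x\Big[\int_0^{t_*}e^{-\lambda t}(r+\beta)\,dt+e^{-\lambda t_*}W^\delta(x(t_*))\Big].$$

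We always have $|\Delta^\delta|\le CT\delta$. We claim that there is $N$ such that, for all small $\delta$,

$$|\Delta^\delta(x)|\le\theta T\delta\qquad\text{if }\operatorname{dist}(x,\mathbb R^n\setminus O)\ge N\delta.\tag{14}$$

Otherwise the inequality fails along sequences $\delta_j\to0$ and $x_j$ with $\operatorname{dist}(x_j,\mathbb R^n\setminus O)/\delta_j\to\infty$. Along a subsequence, the objects

$$a_z(x_j,w),\qquad r(x_j,w)-\lambda W^{\delta_j}(x_j),\qquad\mathbb Z^n-\frac{x_j}{\delta_j},\qquad\frac{W^{\delta_j}(x_j+\delta_j\,\cdot)-W^{\delta_j}(x_j)}{\delta_j}$$

converge. By the two inequalities in the hypothesis, their limits form a configuration.

For each word $w_0,\dots,w_{k-1}$ with $k\le T$, the rescaled state $(x(kh)-x_j)/\delta_j$ converges to $\kappa\sum_ib_{w_i}$. There are finitely many words. Along a further subsequence, the rescaled node read and the law used after each word also converge. The limiting node is within sup-distance $\frac12$ of the limiting state, and the limiting law is a maximizer in (6) at that node.

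These laws define a run, and $\Delta^{\delta_j}(x_j)/\delta_j\to\mathbb ED_T$. This contradicts Proposition 1 and proves (14).

If $O$ is bounded, then from any point within $N\delta$ of the boundary, holding an outward control leads out of $O$ in a bounded number of decisions. The probability of these draws is bounded below independently of $\delta$. So the expected number of times $iTh<\tau$ at which the state is in this layer is bounded by a constant $C_1$ independent of $\delta$. Every boundary point is within $O(\delta)$ of a node outside $O$, so $|W^\delta-R|\le\eta_\delta+C\delta$ on $\partial O$.

Summing the discounted terms $\Delta^\delta(x(iTh))$ over the times $iTh<\tau$ gives

$$|W^\delta(x)-J^{\pi^\delta}_\beta(x)|\le\frac{\theta T\delta}{1-e^{-\lambda T\kappa\delta}}+C_1CT\delta+\eta_\delta+C\delta.$$

The right-hand side tends to $\theta/(\lambda\kappa)$, and $\theta$ is arbitrary. ∎

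It remains to compare the table with $V$. This is a standard smoothing argument.

**Lemma 4 (Lower bound on the table)** *Let $W^\delta$ be uniformly bounded and uniformly Lipschitz, and equal to $R$ at the nodes outside $O$. Suppose that $A_wW^\delta\le\alpha$ at the nodes in $O$ for all $w\in U$, where $\alpha\ge0$. Then $\limsup_{\delta\to0}\sup_{x\in O}(V(x)-W^\delta([x]))\le\alpha/\lambda$.*

*Proof.* Let $\widetilde W$ be the convolution of $x\mapsto W^\delta([x])$ with a mollifier of radius $\sqrt\delta$. Then $|\widetilde W(x)-W^\delta([x])|\le C\sqrt\delta$ and $|D^2\widetilde W|\le C/\sqrt\delta$.

Let $x$ be at distance at least $C\sqrt\delta$ from $\mathbb R^n\setminus O$. In the inequalities at nearby nodes, replacing the coefficients by their values at $x$ costs $O(\sqrt\delta)$. Averaging these inequalities and applying Taylor's formula gives

$$f(x,w)\cdot D\widetilde W(x)+r(x,w)-\lambda\widetilde W(x)\le\alpha+C\sqrt\delta.$$

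If $O=\mathbb R^n$, integration along an arbitrary trajectory proves the lemma.

If $O$ is bounded, it suffices to treat a subsequence along which $W^\delta([\cdot])$ converges uniformly on $\overline O$. The limit $W$ is continuous and equals $R$ on $\partial O$. Up to any time $t<\tau$, a trajectory stays in a compact subset of $O$. Integrate up to $t$, let $\delta\to0$, and then let $t\uparrow\tau$. This gives $J(x;u(\cdot))\le W(x)+\alpha/\lambda$. ∎

*Proof of Theorem 1.* The first assertion is Theorem 3 with $\mathcal M=\mathcal M_\varepsilon$, $\beta=0$ and $\eta_\delta=0$. For any two controls, $|A_vV^\delta_\varepsilon-A_wV^\delta_\varepsilon|\le2M(K+1)$. So (1) implies $A_vV^\delta_\varepsilon\le2M(K+1)\varepsilon$ for all $v$, and Lemma 4 gives (3). ∎

**Remark:** The same results cover Boltzmann exploration at a fixed temperature $\vartheta>0$. Let $W^\delta$ be uniformly bounded and uniformly Lipschitz, equal to $R$ outside $O$, and satisfy $\sum_w\exp(A_wW^\delta/\vartheta)=1$ in $O$. The probabilities $\pi^\delta(\xi)(w)=\exp(A_wW^\delta(\xi)/\vartheta)$ are then bounded below. Apply Theorem 3 with $\beta$ equal to $\vartheta$ times the entropy, and Lemma 4 with $\alpha=0$. The limiting loss is at most $\vartheta\ln|U|/\lambda$.

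## 7 LIPSCHITZ BOUNDS FOR THE UPWIND TABLES

**Theorem 4 (Uniformly Lipschitz tables)** *Consider the upwind scheme. If $O$ is bounded, assume that $R$ is $C^2$ and that $f(x,w)\cdot DR(x)+r(x,w)\le\lambda R(x)$ on $O\times U$. Assume also one of the following.*

*(a) Strong discount: $\lambda>L$.*

*(b) Local controllability: for some $\rho>0$, the convex hull of $f(x,U)$ contains all the vectors $\pm2\rho e_i$, for every $x$.*

*(c) Finite horizon: $O=\mathbb R^n$, $f_1\equiv1$, and for some $t_0>0$, $f$ is independent of $x$ on each of the half-spaces $\{x_1\le0\}$ and $\{x_1\ge t_0\}$.*

*Then there are $K$ and $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, the table $V^\delta_\varepsilon$ is $K$-Lipschitz for all small $\delta$.*

The condition on $R$ holds, for example, in target problems with $r=0$ and $R=1$.

*Proof.* Write $W=V^\delta_\varepsilon$. The *slope* of a pair of adjacent nodes is $|W(\xi')-W(\xi)|/\delta$. Let $K_\delta<\infty$ be the supremum of the slopes. It is the Lipschitz constant of $W$.

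*The boundary.* Suppose that $O$ is bounded. Then $R+C\delta$ is a supersolution of (1).

Let $d$ be a smooth nondecreasing function of the signed distance to $\partial O$, counted positively inside. Choose it equal to this distance near $\partial O$ and locally constant outside a thin collar. The outward controls give $\max_w(-f\cdot Dd+\lambda d)>0$ on $\overline O$. For small $\varepsilon_0$, the maximum over $\mathcal M_\varepsilon$ has a positive lower bound independent of $\varepsilon\le\varepsilon_0$.

So $R-N(d+\delta)$ is a subsolution in $O$ for large $N$ and small $\delta$, and it is at most $R$ at the outside nodes adjacent to $O$. By comparison, every pair with a node outside $O$ has slope at most a constant $K_1$ independent of $\varepsilon$ and $\delta$. If $O=\mathbb R^n$, put $K_1=0$.

*(a)* Let $\xi,\xi'\in O$ be adjacent. For a fixed $\mu$, write $a_z=a_z(\xi,\mu)$ and $a_z'=a_z(\xi',\mu)$. The expressions in braces in (2) at $\xi'$ and $\xi$ differ by

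$$\begin{aligned}&\delta[r(\xi',\mu)-r(\xi,\mu)]+\sum_za_z'[W(\xi'+\delta z)-W(\xi+\delta z)]\\&+\Big(M-\sum_za'_z\Big)[W(\xi')-W(\xi)]+\sum_z(a_z'-a_z)[W(\xi+\delta z)-W(\xi)].\end{aligned}\tag{15}$$

We have $\sum_z|a'_z-a_z|\le L\delta$. So the slope of the pair is at most $(L_r\delta+(M+L\delta)K_\delta)/(M+\lambda\delta)$. Hence $K_\delta\le\max(K_1,L_r/(\lambda-L))$.

*(b)* Let $C_2$ bound $|r-\lambda W|$ for all $\delta$ and $\varepsilon$, and take $K>\max(K_1,C_2/\rho)$. For small $\varepsilon_0$,

$$\max_{\mu\in\mathcal M_\varepsilon}f(x,\mu)\cdot p\ge\rho\|p\|_\infty\qquad\text{for all }x,p.$$

Fix $\varepsilon\in(0,\varepsilon_0]$, and suppose that $K_\delta>K$ along a sequence $\delta\to0$. Choose a pair whose slope is $(1-o(1))K_\delta$, let $\xi_\delta$ be its node with the larger value, and consider $(W(\xi_\delta+\delta\,\cdot)-W(\xi_\delta))/(\delta K_\delta)$.

A subsequence converges on $\mathbb Z^n$ to a 1-Lipschitz function with $g_e(0)=-1$ for some $e=\pm e_i$. We may assume that each rescaled node is eventually inside $O$ or eventually outside. At the inside nodes, (6) holds with $|c_w|\le C_2/K<\rho$. All $2n$ directions satisfy (7).

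If $g_e(\xi)=-1$, then $\xi$ and $\xi+e$ are both inside, because $K_1/K<1$. Inequality (8) then gives $g_e=-1$ at all the neighbours of $\xi$. So all nodes are inside, and Lemma 1 applies to a Lipschitz extension of the limit. From $m(p(0))\ge0$ we get $\rho\|p(0)\|_\infty\le C_2/K<\rho$. This contradicts $-1=g_e(0)\ge p(0)\cdot e$.

*(c)* Let $k(t)$ be the supremum of the slopes of the pairs whose smaller first coordinate is $t$. In (15), let $\xi$ be a node of the pair with $\xi_1=t$. Since $a_{e_1}=1$ and $a_{-e_1}=0$, we obtain

$$\big(1+\lambda\delta-L\delta\,1_{-\delta<t<t_0}\big)\,k(t)\le k(t+\delta)+L_r\delta.$$

The function $k$ is bounded for fixed $\delta$. Iterating gives $K_\delta\le(L_r/\lambda)(1-L\delta)^{-t_0/\delta-2}$, which stays bounded as $\delta\to0$. ∎

**Remark:** Every problem of Section 2 with $O=\mathbb R^n$ can be reduced to (c), whatever its discount factor. Add a clock, and multiply $f$ by a compactly supported cutoff of the clock that equals $1$ during a long time $t_1$. This changes the reinforcement by at most $2Me^{-\lambda t_1}/\lambda$. The resulting near-optimal feedback also depends on the clock.

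## 8 THE LEARNING ALGORITHM

Suppose now that $f$ and $r$ are unknown. For each node $\xi\in O$ and each control $w$, we observe one piece of trajectory under $w$. It starts at a point $x$ of the cell of $\xi$, lasts a time $t\in(0,h]$, and ends at a point $y$. As in [12], we estimate the dynamics by $\hat f=(y-x)/t$. Let $\hat r$ be the mean running reinforcement along the piece, and let $\hat a_{\pm e_i}=\hat f_i^\pm$. These numbers are stored and reused.

Starting from $Q=0$, we apply the updating rule

$$Q(\xi,w)\leftarrow\frac{\delta\hat r+\sum_z\hat a_zW(\xi+\delta z)+(M-\sum_z\hat a_z)W(\xi)}{M+\lambda\delta},\tag{16}$$

where $W=R$ outside $O$ and, in $O$,

$$W(\xi)=(1-\varepsilon)\max_wQ(\xi,w)+\frac{\varepsilon}{|U|}\sum_wQ(\xi,w).\tag{17}$$

A *sweep* updates every pair $(\xi,w)$ at least once. The learned feedback is $\pi(\xi)=\mu_v$, where $v$ maximizes $Q(\xi,\cdot)$. At nodes outside $O$, any $v$ may be used.

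**Theorem 5 (Convergence of the learned feedback)** *Under the hypotheses of Theorem 1 for the upwind scheme, the feedback obtained after at least $\frac{3M}{\lambda\delta}\ln\frac1\delta$ sweeps satisfies both conclusions of Theorem 1.*

*Proof.* The vector $\hat f$ is an average of $f(\cdot,w)$ over points within $O(\delta)$ of $\xi$. So $\sum_z\hat a_z\le M$, and $\hat a_z$ and $\hat r$ have errors $O(\delta)$.

Rules (16) and (17) define a contraction of ratio $M/(M+\lambda\delta)$. Let $(\hat Q,\hat W)$ be its fixed point, and let $\hat A_w$ be $A_w$ with the estimated coefficients. Then

$$\hat Q(\xi,w)-\hat W(\xi)=\frac{\delta}{M+\lambda\delta}\,\hat A_w\hat W(\xi).\tag{18}$$

So $\hat W$ solves (1) with $\hat A$ in place of $A$.

Since $V^\delta_\varepsilon$ is $K$-Lipschitz, it solves that equation up to an error $O(\delta)$. By comparison, $\|\hat W-V^\delta_\varepsilon\|_\infty=O(\delta)$. Hence $\hat W$ is uniformly Lipschitz on the nodes, and $\hat A_w\hat W=A_w\hat W+O(\delta)$.

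After the stated number of sweeps, $\|Q-\hat Q\|_\infty=O(\delta^2)$. By (18), the learned feedback and $\hat W$ satisfy the hypotheses of Theorem 3 with $\eta_\delta=O(\delta)$. This gives the first conclusion. Lemma 4, applied to $V^\delta_\varepsilon$ as before, gives (3). ∎

## 9 CONCLUSION

Convergence of the upwind values does not imply that their greedy feedback is near-optimal. For uniformly Lipschitz tables and a decision period proportional to the cell size, it is enough to include a small amount of exploration in both the equation and the execution. The real system then earns, in the limit, what the table predicts, uniformly in the initial state. The controller needs only the label of its current cell, and it can be learned from one observed transition per cell and control.

The proof uses compactness, so it gives no rate in $\delta$ and no explicit schedule $\varepsilon(\delta)$. It also leaves open the case of tables that are only Hölder continuous, which can occur with a weak discount and no controllability.
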